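\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\kt}{\kappa_{\mathrm{tanimoto}}}

\title{On an elementary proof for the Tanimoto kernel\\
of real valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tanimoto kernel, or Jaccard index, compares two sets through the ratio
of their intersection to their union. Szedmak and Bach extended it to real
valued functions and expressed it both by $L_1$ norms and by pointwise
minima and maxima. This paper gives a short proof of their result. The
formulas are read off from two intervals, with no case distinction on
signs. Positive definiteness follows by induction on the number of sets:
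delete the sets that contain a point, then integrate over that point. No
series, product of kernels or random hash is needed. The same induction
also shows that the kernel is strictly positive definite on nonzero
functions.
\end{abstract}

\section{Introduction}

Many learning problems describe an object by the set of attributes it
possesses. A standard similarity for such data is the index of Jaccard
\cite{Jaccard}, known in chemoinformatics as the Tanimoto kernel
\cite{Ralaivola}. Its version for nonnegative vectors is the MinMax kernel
\cite{Ralaivola,Ioffe}, which Li \cite{Li} carried over to signed vectors
by separating positive and negative parts. Szedmak and Bach \cite{SB}
treat real valued functions, each represented by the region between its
graph and the axis. For the associated distance, the passage from sets to
functions goes back to Marczewski and Steinhaus \cite{MS}.

The main result of \cite{SB}, Proposition~2 there, has two parts. The first
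consists of closed formulas for the intersection and Tanimoto kernels of
two functions. These are derived in \cite{SB} from identities for epigraphs
and hypographs, and by regrouping integrals over four sign regions. The
second part, implicit in the word kernel, is positive definiteness. For the
Tanimoto quotient we know of three kinds of proof.
\begin{itemize}
\item {\bf Series:} Gower \cite{Gower} expands the quotient in a geometric
series and uses the fact that products of positive definite kernels are
positive definite. The tensor feature of \cite{SB} follows this route, and
Tripp et al.\ \cite{Tripp} use another series.
\item {\bf Negative type:} Gardner et al.\ \cite{Gardner} combine the same
product theorem with the theorem that the reciprocal of a positive valued,
conditionally negative definite kernel is positive definite.
\item {\bf Hashing:} The quotient is the probability that two sets are
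first hit by the same point of a random sequence
\cite{Broder,Charikar,Shrivastava}; the argument in \cite{Li} rests on the
hash of \cite{Ioffe}. For a counting measure a random permutation suffices,
and the proof is very short. For a general measure one must construct an
infinite random sequence, or a weighted substitute, and determine the law
of the first hit.
\end{itemize}
Strict positive definiteness for finite sets is due to Bouchard, Jousselme
and Dor\'e \cite{BJD}; see also \cite{Gardner}. A recent proof by Zhang
\cite{Zhang} combines hashing with M\"obius inversion.

Our aim is to prove both parts from the linearity and monotonicity of the
integral. For the formulas we use intervals with one end at $0$. That
device is classical: it underlies the covariance
$\frac12(|a|+|b|-|a-b|)$ of two-sided Brownian motion, and appears for
example in \cite{MM}, where it is checked by signs. Measuring the union
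first removes the cases. The main simplification concerns positive
definiteness, where one line of computation and an induction replace the
tools listed above. We are not aware of an earlier use of this induction.
Its debt to the series and hashing proofs is explained in
Section~\ref{sec:feature}.

\subsection{Notations}

Throughout, $\mu$ is a $\sigma$-finite measure on a set $\mathcal D$, all
functions $f:\mathcal D\to\mathbb R$ are $\mu$-integrable, and
$\|f\|=\int|f|\,d\mu$. This covers the setting of \cite{SB}, where $\mu$ is
finite and the functions are bounded. The indicator of a set $A$ is $I_A$,
and $A\triangle B$ is the symmetric difference. As in \cite{SB}, the empty
set has similarity $0$ to every set, so we put $0/0=0$. A symmetric
function $\kappa$ is \emph{positive definite} if
$\sum_{i,j}c_ic_j\kappa(x_i,x_j)\ge0$ for all $x_1,\dots,x_n$ in its domain
and all real $c_1,\dots,c_n$.

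\section{Kernels on sets}

Let $\nu$ be any measure, and let $A,B$ be measurable sets of finite
measure. Two similarities concern us.
\begin{itemize}
\item {\bf Intersection kernel:} $\kappa_\cap(A,B)=\nu(A\cap B)$. It is
positive definite, because
\begin{equation}\label{eq:square}
\sum_{i,j}c_ic_j\,\nu(A_i\cap A_j)
=\int\Big(\sum_i c_iI_{A_i}\Big)^2d\nu\ \ge\ 0.
\end{equation}
\item {\bf Tanimoto kernel:} $\kt(A,B)=\nu(A\cap B)/\nu(A\cup B)$. Even
when the denominator vanishes, it satisfies
\begin{equation}\label{eq:cancel}
\kt(A,B)\,\nu(A\cup B)=\nu(A\cap B).
\end{equation}
\end{itemize}

\section{Main results}

We state the results here and prove them in Section~\ref{sec:background}.

\subsection{Arbitrary real-valued functions}

For $a\in\mathbb R$ let $T_a=[\min(a,0),\max(a,0)]$ be the interval between
$0$ and $a$. The region assigned to $f$ in \cite[Section~4]{SB} is the
measurable set
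\[
A_f=\{(x,y)\in\mathcal D\times\mathbb R \mid y\in T_{f(x)}\}.
\]
Regions are measured by the product of $\mu$ and Lebesgue measure, that is,
by
\begin{equation}\label{eq:product}
\nu(E)=\int_{\mathcal D}\operatorname{length}\{y\mid(x,y)\in E\}\,d\mu(x).
\end{equation}
With this $\nu$ we set $\kappa_\cap(f,g)=\kappa_\cap(A_f,A_g)$ and
$\kt(f,g)=\kt(A_f,A_g)$.

\begin{proposition}[Szedmak and Bach]\label{prop:main}
For real valued $f,g$ write $m=\min(f,g)$ and $M=\max(f,g)$. Then
\begin{align}
\nu(A_f\cap A_g)&=\tfrac12\big(\|f\|+\|g\|-\|f-g\|\big)
=\int_{m\ge0}m\,d\mu-\int_{M<0}M\,d\mu,\label{eq:cap}\\
\nu(A_f\cup A_g)&=\tfrac12\big(\|f\|+\|g\|+\|f-g\|\big)
=\int_{M\ge0}M\,d\mu-\int_{m<0}m\,d\mu.\label{eq:cup}
\end{align}
Thus $\kappa_\cap(f,g)$ is given by \eqref{eq:cap}, and
\begin{equation}\label{eq:tanimoto}
\kt(f,g)=\frac{\|f\|+\|g\|-\|f-g\|}{\|f\|+\|g\|+\|f-g\|}
=\frac{\int_{m\ge0}m\,d\mu-\int_{M<0}M\,d\mu}
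{\int_{M\ge0}M\,d\mu-\int_{m<0}m\,d\mu}.
\end{equation}
Both $\kappa_\cap$ and $\kt$ are positive definite.
\end{proposition}

\subsection{Distinct nonzero functions}

The proof also yields the following statement, which is not in \cite{SB}.

\begin{proposition}\label{prop:strict}
If $f_1,\dots,f_n$ are distinct nonzero elements of $L_1(\mu)$ and the real
numbers $c_1,\dots,c_n$ are not all zero, then
$\sum_{i,j}c_ic_j\kt(f_i,f_j)>0$.
\end{proposition}

\section{Background}\label{sec:background}

We begin with positive definiteness on sets.

\begin{proposition}\label{prop:sets}
Let $\nu$ be any measure. For sets $A_1,\dots,A_n$ of finite measure and
real $c_1,\dots,c_n$,
\[
Q:=\sum_{i,j}c_ic_j\,\kt(A_i,A_j)\ \ge\ 0.
\]
\end{proposition}

\begin{proof}
We use induction on $n$, starting from the empty sum at $n=0$. Let
$U=\bigcup_iA_i$. If $\nu(U)=0$ then $Q=0$, so assume $\nu(U)>0$.

For $z\in U$, delete every set that contains $z$, and let $Q_z$ be the same
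sum over the remaining sets. At least one set is deleted, so $Q_z\ge0$ by
induction. The term $(i,j)$ is lost exactly when $z\in A_i\cup A_j$. Hence,
by \eqref{eq:cancel} and \eqref{eq:square},
\begin{equation}\label{eq:key}
\int_U(Q-Q_z)\,d\nu(z)
=\sum_{i,j}c_ic_j\,\kt(A_i,A_j)\,\nu(A_i\cup A_j)
=\sum_{i,j}c_ic_j\,\nu(A_i\cap A_j)\ \ge\ 0.
\end{equation}
Therefore $\nu(U)\,Q\ge\int_UQ_z\,d\nu(z)\ge0$.
\end{proof}

It remains to measure the regions, one vertical line at a time.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $x$, and write $f,g,m,M$ for the values at $x$. The intervals $T_f$ and
$T_g$ share the point $0$, and both endpoints of $T_a$ are nondecreasing in
$a$. Hence
\[
T_f\cap T_g=[\min(M,0),\max(m,0)],\qquad
T_f\cup T_g=[\min(m,0),\max(M,0)].
\]
The union is the interval spanned by the three points $0,f,g$. The pairwise
distances of three points $p\le q\le r$ add up to $2(r-p)$, so
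\[
\operatorname{length}(T_f\cup T_g)
=\tfrac12\big(|f|+|g|+|f-g|\big)=\max(M,0)-\min(m,0).
\]
The lengths of the union and the intersection add up to $|f|+|g|$, so
\[
\operatorname{length}(T_f\cap T_g)
=\tfrac12\big(|f|+|g|-|f-g|\big)=\max(m,0)-\min(M,0).
\]
By \eqref{eq:product}, integrating these two lines over $x$ gives
\eqref{eq:cup} and \eqref{eq:cap}, and dividing gives \eqref{eq:tanimoto}.
Every region has finite measure $\nu(A_f)=\|f\|$, so the two kernels are
positive definite by \eqref{eq:square} and Proposition~\ref{prop:sets}.
\end{proof}

The main result is now proved. Strictness comes from a second look at
\eqref{eq:key}.

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Discard the indices with $c_i=0$, put $A_i=A_{f_i}$, and use induction on
$n\ge1$. If $n=1$ then $Q=c_1^2>0$. If $n\ge2$, a point
$z\in A_1\triangle A_2$ deletes some but not all of the sets, so $Q_z>0$ by
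induction. Subtracting \eqref{eq:cap} from \eqref{eq:cup} gives
$\nu(A_1\triangle A_2)=\|f_1-f_2\|>0$. As $Q_z\ge0$ on the rest of $U$,
\eqref{eq:key} yields $\nu(U)\,Q\ge\int_UQ_z\,d\nu(z)>0$.
\end{proof}

When $f,g\ge0$ the sets $\{m<0\}$ and $\{M<0\}$ are empty, and
\eqref{eq:tanimoto} reduces to the known MinMax kernel.

\begin{corollary}
For nonnegative $f$ and $g$,
\[
\kt(f,g)=\frac{\int\min(f,g)\,d\mu}{\int\max(f,g)\,d\mu}.
\]
\end{corollary}

\section{Explicit feature and the earlier proofs}\label{sec:feature}

Nothing above depends on this section, which relates \eqref{eq:key} to
earlier work. Fix a set $U$ with $0<\nu(U)<\infty$. For measurable
$A\subseteq U$ define $u_A=I_A/\sqrt{\nu(U)}$ and
$v_A=I_{U\setminus A}/\sqrt{\nu(U)}$ in $L_2(\nu)$. Then \eqref{eq:cancel}
reads
\begin{equation}\label{eq:recursion}
\kt(A,B)=\langle u_A,u_B\rangle+\langle v_A,v_B\rangle\,\kt(A,B).
\end{equation}
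Substituting this equation into itself, with $U$ held fixed, produces
Gower's series \cite{Gower} and the feature of \cite[Section~5]{SB}:
\[
\phi(A)=\bigoplus_{k\ge0}u_A\otimes v_A^{\otimes k},\qquad
\langle\phi(A),\phi(B)\rangle
=\sum_{k\ge0}\langle u_A,u_B\rangle\langle v_A,v_B\rangle^k=\kt(A,B).
\]
The sums converge because $v_A$ has norm less than $1$ when $\nu(A)>0$,
while $u_A=0$ when $\nu(A)=0$. In the language of hashing
\cite{Broder,Charikar,Shrivastava}, equation \eqref{eq:recursion}
conditions on the first random point of $U$.

The identity behind our proof is thus implicit in both of these arguments.
The difference is that we apply it to the whole quadratic form, and take
$U$ to be the union of the sets at hand. The last term of
\eqref{eq:recursion} then becomes an average of the same form over strictly
smaller families, so one step is enough.

\end{document}
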